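\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\eps{\epsilon}
\def\R{\mathbb{R}}
\def\Ex{\mathbb{E}}
\def\OPT{\mathrm{OPT}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\fro}[1]{\left\|#1\right\|_{F}}
\newcommand{\inner}[2]{\left\langle #1, #2\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}

\title{Optimal random projections for least squares\\ subspace approximation with outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In subspace approximation with outliers, we are given $n$ points in $\R^{d}$ and integers $k$ and $z$, and we seek a $k$-dimensional subspace with the least sum of squared distances to its nearest $n-z$ points. Deshpande and Pratap studied inputs on which the optimal subspace incurs at least a $\delta$ fraction of its total error on its inliers. Their goal was a dimension reduction with roughly logarithmic dependence on $1/\delta$.

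We determine the optimal target dimension for oblivious linear maps. Under their assumption, a Gaussian projection to $O(\eps^{-2} k \log(2 + 1/(k\delta)))$ dimensions preserves the cost of every choice of $z$ outliers within a factor $1 \pm \eps$, with probability $0.99$. Solutions lift back in time linear in $n$ and $d$, with no extra dimensions or outliers. On arbitrary inputs the same holds with $z$ in place of $1/\delta$. For large $d$ and $\eps \leq 1/8$, both bounds are optimal up to a constant factor, even for estimating the optimal value. In contrast, unless NP $=$ RP, the spanning weak coreset claimed by Deshpande and Pratap cannot be found in polynomial time. Our upper bounds extend to affine subspaces. For $\ell_{p}$ error with fixed $p$ and for M-estimators such as the Huber and Tukey losses, $O(\eps^{-2} k \log(1/(\eps\delta)))$ dimensions preserve the optimal value under the same assumption.
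\end{abstract}

\section{Introduction} \label{sec:intro}
Fitting a low-dimensional subspace is a basic way to summarize high-dimensional data, and a few corrupted points can ruin the fit. Let $x_{1}, \dotsc, x_{n} \in \R^{d}$ be the columns of a matrix $X$, and let $1 \leq k \leq d$. For $S \subseteq [n]$, define
\[
\cost(X, S) = \min_{\dim V = k} \sum_{i \in S} d(x_{i}, V)^{2},
\]
where $V$ ranges over linear subspaces. Subspace approximation with $z$ outliers asks for the minimum $\OPT$ of $\cost(X, S)$ over all $S$ of size $n - z$. We write $V^{*}$ for an optimal subspace and $I^{*}$ for its inliers. The $\ell_{p}$ and M-estimator variants replace the square by another loss function.

Without outliers, there are two well-known ways to reduce the dimension. The first samples a few points whose span contains a nearly optimal subspace \cite{FKV04,DRVW06,DV07,CW15}. The second applies a random linear map that is \emph{oblivious}, that is, independent of the data. Cohen et al.\ \cite{CEMMP15} show that a Gaussian map to $O(k/\eps^{2})$ dimensions preserves the squared error within a factor $1 \pm \eps$. Charikar and Waingarten \cite{CW22} obtain $\tilde{O}(pk^{2}/\eps^{3})$ dimensions for $\ell_{p}$ error.

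With outliers, even the case $\OPT = 0$ is hard \cite{HM13}. Bhaskara and Kumar \cite{BK18} therefore allow both extra dimensions and extra outliers. Deshpande and Pratap \cite{DP20} allow no extra outliers, and assume instead that
\begin{equation} \label{eq:delta}
\sum_{i \in I^{*}} d(x_{i}, V^{*})^{2} \geq \delta \sum_{i=1}^{n} d(x_{i}, V^{*})^{2} \qquad \text{for some } 0 < \delta \leq 1.
\end{equation}
They state that adaptive sampling then finds $\mathrm{poly}(k/\eps) \log(1/\delta) \log\log(1/\delta)$ points whose span contains a $(1+\eps)$-approximation. As we show below, this would imply NP $=$ RP. We ask whether an oblivious map can deliver the logarithmic dependence on $1/\delta$.

The difficulty is that the outliers are chosen after the projection, and the choice can exploit its distortions. A union bound over all choices, applied to \cite{CEMMP15}, gives $O((k + z \log n)/\eps^{2})$ dimensions. Kerber and Raghvendra \cite{KR15} preserve the cost of the best affine fit to every subset in $O(k^{2} \log(k/\eps) \log n/\eps^{3})$ dimensions. For clustering around points, Makarychev, Makarychev and Razenshteyn \cite{MMR19} preserve the cost of every partition in a dimension independent of $n$. We know of no earlier bound for subspaces with outliers that is independent of $n$ and logarithmic in $1/\delta$ or in $z$.

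\section{Our contributions}
\begin{itemize}
\item For squared error, a Gaussian map with
\[
t = O\left(\frac{k}{\eps^{2}} \log\left(2 + \frac{\min\{z, 1/\delta\}}{k}\right)\right)
\]
rows preserves $\cost(X, S)$ within $1 \pm \eps$ for all $S$ of size $n-z$, with probability $0.99$ (Theorem~\ref{thm:multi}). The bound in terms of $z$ needs no assumption. When $\delta \geq 1/k$, the outlier-free dimension $O(k/\eps^{2})$ suffices, however many outliers there are. The projected instance still has to be solved, but any solution to it lifts back in time linear in $n$ and $d$.

\item For large $d$ and $\eps \leq 1/8$, this dimension is optimal as a function of $(k, \eps, \delta)$ and as a function of $(k, \eps, z)$. The lower bound applies to every oblivious linear map followed by any estimator of $\OPT$ (Theorem~\ref{thm:lower}).

\item Unless NP $=$ RP, no polynomial-time algorithm finds a subspace of dimension $\mathrm{poly}(k)/\delta^{1-\Omega(1)}$ that contains a $2$-approximation (Theorem~\ref{thm:hard}). So the two kinds of dimension reduction differ exponentially in their dependence on $\delta$.

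\item For $\ell_{p}$ error and monotone M-estimators of fixed polynomial growth, $O(\eps^{-2} k \log(1/(\eps\delta)))$ dimensions preserve the optimal value under the analogue of \eqref{eq:delta}. The assumption can be dropped if $\gamma z$ extra outliers are allowed, with $\gamma$ in place of $\delta$ (Theorem~\ref{thm:m-est}). For these losses we prove that lifted solutions exist, and we do not claim optimality.

\item The upper bound for squared error also holds for affine subspaces, with multiplicative error (Theorem~\ref{thm:affine}).

\item Our main technical idea is that volume sampling from \emph{any} subset of the data is dominated by one fixed product measure. This replaces the union bound over outlier sets by a weighted union bound over small samples. To get the sharp logarithm, we use a different sample for each scale of singular values of the residual. As in \cite{KR15,CW22}, small subsets of the data appear only in the analysis.
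\end{itemize}

\section{Warm-up: hardness of spanning a good solution}
We first explain why the sampling approach cannot work. A small subspace that contains a good solution lets us prune a search tree, much as in the work of Ogiwara and Watanabe on sparse sets \cite{OW91}.

\begin{theorem} \label{thm:hard}
Fix $c \geq 1$ and $\alpha > 0$, and consider rational inputs with $z \leq \alpha n$ that satisfy \eqref{eq:delta} for a given $\delta$. Unless NP $=$ RP, no randomized polynomial-time algorithm outputs, with constant probability, a subspace $W$ of dimension at most $c k^{c}/\delta^{1 - 1/c}$ that contains a $k$-dimensional subspace of error at most $2\,\OPT$.
\end{theorem}
\begin{proof}
Suppose we have at most $B$ vertex-disjoint graphs, each with at most $m$ vertices, and one of them has a $q$-clique, where $3 \leq q \leq m$. For each edge $uv$, create the point $x_{uv} = e_{u} - e_{v} + m^{-3} e_{uv}$, where the $e$'s are distinct standard basis vectors. Let $k = q-1$, and let $z$ be the number of edges minus $\binom{q}{2}$. Add copies of the origin until $z \leq \alpha n$. The inliers of any subspace can be taken to be these copies and $\binom{q}{2}$ edges.

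The Gram matrix of $\binom{q}{2}$ edges is $F^{T}F + m^{-6} I$, where $F$ is their signed incidence matrix. Their cost is the sum of its $\binom{q}{2} - k$ smallest eigenvalues. The rank of $F$ is at most $k$ exactly when the edges form a $q$-clique. Otherwise the cost is at least a nonzero Laplacian eigenvalue of a connected graph on at most $m$ vertices, and so at least $m^{-2}$. Hence $m^{-6} \leq \OPT \leq m^{-4}$, and the inlier edges of any $2$-approximation form a clique. The squared lengths of all points sum to at most $2Bm^{2}$, so \eqref{eq:delta} holds with $\delta = 1/(2Bm^{8})$.

Run the algorithm, and keep a graph if one of its points has at least half of its squared length in $W$. If the algorithm succeeds, we keep a graph with a $q$-clique. Points of different graphs are orthogonal, so we keep at most $2 \dim W$ graphs. Repeat $m$ times, ignoring runs that exceed the time or dimension bound, and take the union. For $B = m^{C}$ with $C = C(c)$ large, at most $2cm^{c+1}(2Bm^{8})^{1-1/c} \leq B/m$ graphs remain. The failure probability is $e^{-\Omega(m)}$.

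To find a $q_{0}$-clique in an $m$-vertex graph, maintain a list of at most $B/m$ cliques of equal size, starting with the empty clique. Extend each by one vertex in all possible ways, which gives at most $B$ cliques of some size $j$. Prune this list by applying the procedure above to their common neighborhoods, with $q = q_{0} - j$. Once $q \leq 2$, finish by brute force. If a $q_{0}$-clique exists, we find one with high probability. Thus Clique is in RP.
\end{proof}

So Theorem 12 of \cite{DP20} is false unless NP $=$ RP. The gap is in the induction over rounds (Theorems 4 and 11 of the arXiv version), which substitutes a bound on the inlier error for the error over all $n$ points.

\section{Least squared error subspace approximation with outliers} \label{sec:main}
Let $G$ be a $t \times d$ matrix with independent $N(0, 1/t)$ entries, and let $E = G^{T}G - I$. We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\lesssim$ hides absolute constants. All projection matrices are orthogonal. We use three standard facts \cite{Ver18}.
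\begin{enumerate}
\item[(G1)] (Hanson--Wright inequality and a net.) If $\mathcal{A}$ is a fixed $m$-dimensional space of matrices, $q \geq 1$ and $m + q \leq t$, then $\sup\{\inner{E}{A} : A \in \mathcal{A}, \fro{A} \leq 1\}$ has $L_{q}$ norm $\lesssim \sqrt{(m+q)/t}$. If $\Pi$ is a fixed projection of rank $m \leq t$, then $\Ex \norm{\Pi E \Pi} \lesssim \sqrt{m/t}$.
\item[(G2)] (Matrix deviation inequality.) For a bounded set $\mathcal{T} \subseteq \R^{d}$ and a standard Gaussian vector $g$, we have $\Ex \sup_{v \in \mathcal{T}} \abs{\norm{Gv} - \norm{v}} \lesssim t^{-1/2}\, \Ex \sup_{v \in \mathcal{T}} \abs{\inner{g}{v}}$.
\item[(G3)] (Gaussian concentration.) If $f$ is $\sigma$-Lipschitz in the Frobenius norm, then $f(G) \leq \Ex f(G) + \sigma \sqrt{2u/t}$ with probability at least $1 - e^{-u}$.
\end{enumerate}

\subsection{Sampling a reference subspace}
The next lemma combines volume sampling \cite{DRVW06}, in the random-size form analyzed in \cite{DKM20}, with squared-length sampling \cite{FKV04,DKM06}. The error estimates in (b) use the usual arguments for these methods. What we need in addition is the bound (a).

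\begin{lemma} \label{lemma:sample}
Let $\lambda > 0$, and suppose $\sum_{i} d(y_{i}, V)^{2} \leq \lambda k$ for some subspace $V$ of dimension at most $k$. There is a random set $J \subseteq [n]$ with the following properties, where the columns of $Z$ are the components of $y_{1}, \dotsc, y_{n}$ orthogonal to the span of $\{y_{j} : j \in J\}$.
\begin{enumerate}
\item[(a)] $\Pr(J = A) \leq \prod_{i \in A} 2\min\{1, \norm{y_{i}}^{2}/\lambda\}$ for every $A \subseteq [n]$.
\item[(b)] $\Ex \abs{J} \leq 4k$, \ $\Ex \fro{Z}^{2} \leq 2\lambda k$, \ and $\Ex \fro{Z^{T}Z}^{2} \leq 2\lambda^{2} k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rescale so that $\lambda = 1$. Let $H$ be the Gram matrix of the points, and draw $J_{1}$ with $\Pr(J_{1} = A) = \det H_{A}/\det(I + H)$, where $H_{A}$ is a principal submatrix. Let $y_{i}'$ be the component of $y_{i}$ orthogonal to the points of $J_{1}$. Adding $i$ to $A$ multiplies $\det H_{A}$ by the squared distance from $y_{i}$ to the span of the points of $A$. Therefore
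\[
\Ex \sum_{i} \norm{y_{i}'}^{2} = \sum_{A} \sum_{i \notin A} \frac{\det H_{A \cup \{i\}}}{\det(I+H)} = \Ex \abs{J_{1}} = \tr\left(H(I+H)^{-1}\right) \leq 2k.
\]
The last step holds because the eigenvalues of $H$ beyond the top $k$ sum to at most $k$. Also, with $A' = \{i \in A : \norm{y_{i}} > 1\}$,
\[
\det H_{A} \leq \det H_{A'} \prod_{i \in A \setminus A'} \norm{y_{i}}^{2} \leq \det(I+H) \prod_{i \in A} \min\{1, \norm{y_{i}}^{2}\}.
\]

Next put each $i$ in $J_{2}$ independently with probability $p_{i} = \min\{1, \norm{y_{i}'}^{2}\}$, and let $J = J_{1} \cup J_{2}$. The union is disjoint, and summing over the $2^{\abs{A}}$ ways to split $A$ gives (a). The first two bounds in (b) follow from the first display.

Finally, let $\Sigma = \sum_{i} y_{i}' y_{i}'^{T}$ and $\hat{\Sigma} = \sum_{i \in J_{2}} y_{i}' y_{i}'^{T}/p_{i}$. Given $J_{1}$, we have $\Ex \|\Sigma - \hat{\Sigma}\|_{F}^{2} = \sum_{p_{i} > 0} (1/p_{i} - 1) \norm{y_{i}'}^{4} \leq \sum_{i} \norm{y_{i}'}^{2}$. If $\Pi$ projects orthogonally to the points of $J$, then $ZZ^{T} = \Pi \Sigma \Pi = \Pi(\Sigma - \hat{\Sigma})\Pi$. This gives the third bound.
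\end{proof}

Until Theorem~\ref{thm:additive}, fix a subspace $V_{0}$ of dimension at most $k$, and let
\[
\rho_{i} = d(x_{i}, V_{0})^{2}, \quad b_{i} = \min\{1, \rho_{i}\}, \quad N \geq \max\Big\{1, \sum_{i} b_{i}\Big\}, \quad L = \log(e + N/k), \quad \beta = \sqrt{kL/t}.
\]
We assume that $\beta$ is less than a small absolute constant. The letter $D$ always denotes an $n \times n$ diagonal matrix with entries in $[0,1]$. Call $Y = XD(I - P)$ \emph{admissible} if $P$ is a projection of rank at most $k$ and $\fro{Y} \leq 1$. Thus $Y$ is the residual of a rank-$k$ fit to a weighted subset of the data.

For $J \subseteq [n]$, let $\Pi_{J}$ be the projection onto the span of $V_{0}$ and $\{x_{j} : j \in J\}$. Say that $D$ is \emph{$(J, \lambda)$-small} if $Z = (I - \Pi_{J})XD$ satisfies
\[
\fro{Z}^{2} \leq 10 \lambda k \quad \text{and} \quad \fro{Z^{T}Z}^{2} \leq 10 \lambda^{2} k.
\]
In that case we write the columns of $Z$ as $\sqrt{\nu_{i}}\, u_{i}$, where the unit vectors $u_{i}$ depend on $J$ but not on $D$. Then
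\begin{equation} \label{eq:nu}
\nu_{i} \leq \rho_{i}, \qquad \sum_{i} \nu_{i} \leq 10\lambda k, \qquad \sum_{i} \nu_{i}^{2} \leq 10 \lambda^{2} k.
\end{equation}
The following lemma lets us treat $J$ as fixed, at a price that does not depend on $n$.

\begin{lemma} \label{lemma:transfer}
Let $1/k \leq \lambda \leq 1$ and $\ell = L + \log(1/\lambda)$. For each $J$ of size at most $20k$, let $\mathcal{E}_{J}$ be an event determined by $G$ that fails with probability at most $e^{-50k\ell}$. Then with probability at least $1 - 3e^{-10k\ell}$, for every admissible $XD(I-P)$ there is a set $J$ of size at most $20k$ such that $\mathcal{E}_{J}$ holds and $D$ is $(J, \lambda)$-small.
\end{lemma}
\begin{proof}
Let $\pi(J) = \prod_{i \in J} (2b_{i}/\lambda)$. Using $\sum_{j \leq m} a^{j}/j! \leq (e(1 + a/m))^{m}$, we get
\[
\sum_{\abs{J} \leq 20k} \pi(J) \leq \sum_{j \leq 20k} \frac{(2N/\lambda)^{j}}{j!} \leq e^{40k\ell}.
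\]
By Markov's inequality, with the stated probability the sets $J$ for which $\mathcal{E}_{J}$ fails have total $\pi$-weight at most $1/3$. Fix such a $G$.

Given an admissible matrix, apply Lemma~\ref{lemma:sample} to the columns of $(I - \Pi_{\emptyset})XD$. They have a rank-$k$ fit with error at most $1 \leq \lambda k$. By (a), each set $J$ is drawn with probability at most $\pi(J)$. Indices with $D_{ii} = 0$ are never drawn, so the two definitions of $Z$ agree. By (b) and Markov's inequality, the size bound and the two smallness conditions each fail with probability at most $1/5$. Since $3/5 + 1/3 < 1$, a suitable $J$ exists.
\end{proof}

\subsection{Additive approximation: one scale at a time}
Write the singular value decomposition of an admissible matrix as $Y = \sum_{j} v_{j} c_{j}^{T}$, where the $c_{j}$ are orthonormal and the $v_{j}$ are orthogonal and nonzero. Then $Pc_{j} = 0$ and $v_{j} = XDc_{j}$. For each integer $s \geq 0$ with $16^{s} \leq k$, let \emph{block $s$} consist of the $j$ with $2^{-s-1} < \norm{v_{j}} \leq 2^{-s}$. The block sizes $r_{s}$ satisfy
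\begin{equation} \label{eq:blocks}
\sum_{s} r_{s} 4^{-s} \leq 4.
\end{equation}
Let $Y_{\mathrm{hi}}$ be the sum of the terms in these blocks, and let $Y_{\mathrm{lo}} = Y - Y_{\mathrm{hi}}$. The blocks contain at most $4\sqrt{k}$ terms. So $Y_{\mathrm{lo}} = XD(I - P')$ for a projection $P'$ of rank at most $5k$, and $\norm{Y_{\mathrm{lo}}} \leq k^{-1/4}$.

Blocks with small singular values concentrate better, so they can afford a smaller $\lambda$ in Lemma~\ref{lemma:transfer}.

\begin{lemma} \label{lemma:hi}
With probability at least $1 - 4e^{-10kL}$, every admissible $Y$ has $\abs{\fro{GY_{\mathrm{hi}}}^{2} - \fro{Y_{\mathrm{hi}}}^{2}} \lesssim \beta$.
\end{lemma}
\begin{proof}
Fix $s$, and let $\lambda = 16^{-s}$ and $\ell = \ell_{s} = L + s \log 16$. Fix $J$ with $\abs{J} \leq 20k$. Let $\mathcal{T}$ be the set of vectors $v = XDc$ such that $D$ is $(J, \lambda)$-small, $\norm{c} \leq 1$ and $\norm{v} \leq 2^{-s}$. For such a vector, with $g_{i} = \inner{g}{u_{i}}$,
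\[
\abs{\inner{g}{v}} \leq 2^{-s} \norm{\Pi_{J} g} + \Big(\sum_{i} \nu_{i} g_{i}^{2}\Big)^{1/2}.
\]
Let $\xi_{i} = \max\{0, g_{i}^{2} - 4\ell\}$. Since $\Ex e^{g_{i}^{2}/4} = \sqrt{2}$, both $\Ex \xi_{i}$ and $\Ex \xi_{i}^{2}$ are $\lesssim e^{-\ell} \leq \lambda k/N$. By \eqref{eq:nu} and Cauchy--Schwarz,
\[
\sum_{i} \nu_{i} g_{i}^{2} \leq 40 \lambda k \ell + \sum_{\rho_{i} \leq 1} b_{i} \xi_{i} + \lambda \sqrt{10k}\, \Big(\sum_{\rho_{i} > 1} b_{i} \xi_{i}^{2}\Big)^{1/2}.
\]
The right side does not depend on $D$, and its expectation is $\lesssim \lambda k \ell$. As $\Pi_{J}$ has rank at most $21k$, (G2) gives
\[
\Ex \sup_{v \in \mathcal{T}} \abs{\norm{Gv} - \norm{v}} \lesssim \left(2^{-s} + 4^{-s} \sqrt{\ell}\right) \sqrt{k/t}.
\]

For $1 \leq r \leq 4^{s+1}$, let $f_{r}(G)$ be the supremum of $\abs{\fro{GK} - \fro{K}}$ over matrices $K$ with $r$ orthogonal columns in $\mathcal{T}$. By the triangle inequality, $f_{r}$ is at most $\sqrt{r}$ times the supremum above. It is $2^{-s}$-Lipschitz, because $\norm{K} \leq 2^{-s}$. Apply (G3) with $u = 50k\ell + \log 4^{s+1} \lesssim k\ell$. Except with probability $e^{-50k\ell}$,
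\[
f_{r}(G) \lesssim 2^{-s} \left(\sqrt{r} + \sqrt{\ell}\right) \sqrt{k/t} \qquad \text{for all } r \leq 4^{s+1}.
\]
Take this event as $\mathcal{E}_{J}$ in Lemma~\ref{lemma:transfer}, and do so for every $s$. The total failure probability is at most $\sum_{s} 3e^{-10k\ell_{s}} \leq 4e^{-10kL}$.

Outside this failure event, the last bound applies to the matrix whose columns are the $v_{j}$ in block $s$, for every $s$ and every admissible $Y$. By the triangle inequality and \eqref{eq:blocks},
\[
\left(\fro{GY_{\mathrm{hi}}} - \fro{Y_{\mathrm{hi}}}\right)^{2} \lesssim \frac{k}{t} \sum_{s} 4^{-s} (r_{s} + \ell_{s}) \lesssim \beta^{2}.
\]
The lemma follows, since $\fro{Y_{\mathrm{hi}}} \leq 1$.
\end{proof}

The part $Y_{\mathrm{lo}}$ can have large rank. We expand its error into four terms as in \cite{CEMMP15}, and bound each term uniformly over the weights.

\begin{lemma} \label{lemma:lo}
With probability at least $1 - 3e^{-10kL}$, every admissible $Y$ has $\abs{\fro{GY_{\mathrm{lo}}}^{2} - \fro{Y_{\mathrm{lo}}}^{2}} \lesssim \beta$.
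\end{lemma}
\begin{proof}
Let $\lambda = 1/k$ and $\ell = L + \log k$. Both $\ell$ and $\log(eN)$ are $\lesssim \sqrt{k} L$. Fix $J$ with $\abs{J} \leq 20k$, and let $\mathcal{K}$ be the set of matrices $Y_{\mathrm{lo}}$ that arise from admissible matrices with $(J, \lambda)$-small $D$. Each $K \in \mathcal{K}$ equals $B + Z(I - P')$, where $B = \Pi_{J} K$ satisfies $BP' = 0$ and $\fro{B} \leq 1$. Expanding $\inner{E}{KK^{T}}$ gives
\begin{equation} \label{eq:four}
\abs{\fro{GK}^{2} - \fro{K}^{2}} \leq \norm{\Pi_{J} E \Pi_{J}} + 2\fro{\Pi_{J} E Z} + \abs{\tr(Z^{T}EZ)} + \sqrt{5k} \fro{Z^{T}EZ}.
\end{equation}
We show that the supremum of each term has expectation $\lesssim \beta$. For the first term, this is (G1).

Put $a_{i} = \nu_{i}/10$. By \eqref{eq:nu}, $\sum_{i} a_{i} \leq 1$ and $0 \leq a_{i} \leq b_{i}$. For any such weights, any random variables $\xi_{i} \geq 0$ and $q \geq 1$, H\"older's inequality gives $\sum_{i} a_{i} \xi_{i} \leq (\sum_{i} b_{i} \xi_{i}^{q})^{1/q}$. Hence
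\begin{equation} \label{eq:holder}
\Ex \sup_{a} \sum_{i} a_{i} \xi_{i} \leq \Big(\sum_{i} b_{i}\Big)^{1/q} \max_{i} \norm{\xi_{i}}_{L_{q}}.
\end{equation}
Take $q = \log(eN)$, first with $\xi_{i} = \norm{\Pi_{J} E u_{i}}^{2}$ and then with $\xi_{i} = \abs{u_{i}^{T} E u_{i}}$. By (G1),
\[
\Ex \sup \fro{\Pi_{J} E Z}^{2} \lesssim (k+q)/t \lesssim \beta^{2} \quad \text{and} \quad \Ex \sup \abs{\tr(Z^{T}EZ)} \lesssim \sqrt{q/t} \lesssim \beta.
\]

For the last term, add an index $0$ with $u_{0} = 0$, $b_{0} = 1$ and $a_{0} = 1 - \sum_{i \geq 1} a_{i}$. Let $h = \lceil \sqrt{k} \rceil$. Let $A_{1}$ and $A_{2}$ be $d \times h$ matrices whose $2h$ columns are drawn independently, each equal to $u_{i}$ with probability $a_{i}$. Write $\Ex_{a}$ for expectation over these draws. Let $\Psi = \fro{\Pi E \Pi}$, where $\Pi$ projects onto the span of the $2h$ columns. Then
\[
\frac{h^{2}}{100} \fro{Z^{T}EZ}^{2} = \Ex_{a} \fro{A_{1}^{T} E A_{2}}^{2} \leq \Ex_{a}\left[\norm{A_{1}}^{2} \norm{A_{2}}^{2} \Psi^{2}\right] \leq \Ex_{a} \norm{A_{1}}^{4} \cdot \left(\Ex_{a} \Psi^{4}\right)^{1/2}.
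\]
The diagonal entries of $A_{1}^{T}A_{1}$ are at most $1$. Its off-diagonal part has expected squared Frobenius norm at most $h^{2} \fro{Z^{T}Z}^{2}/100 \leq 1$. Thus $\Ex_{a} \norm{A_{1}}^{4} \leq 4$.

Now apply \eqref{eq:holder} to $2h$-tuples of indices, with product weights, $\xi = \Psi^{4}$ and $q = 2h \log(eN) \lesssim kL$. The $b$-weights of the tuples sum to at most $(N+1)^{2h} \leq e^{q}$. By (G1) with $m \leq 4h^{2}$,
\[
\Ex \sup_{a} \Ex_{a} \Psi^{4} \lesssim \left((h^{2} + q)/t\right)^{2} \lesssim \beta^{4}.
\]
Therefore $\Ex \sup \fro{Z^{T}EZ} \lesssim \beta/\sqrt{k}$, as required.

Let $f(G) = \sup_{K \in \mathcal{K}} \abs{\min\{\fro{GK}^{2}, 4\} - \fro{K}^{2}}$. By \eqref{eq:four}, $\Ex f \lesssim \beta$. The function $f$ is $4k^{-1/4}$-Lipschitz. By (G3), except with probability $e^{-50k\ell}$,
\[
f(G) \lesssim \beta + k^{-1/4} \sqrt{k\ell/t} \lesssim \beta.
\]
Since $\beta$ is small and $\fro{K} \leq 1$, the truncation at $4$ is then inactive. Take this event as $\mathcal{E}_{J}$ in Lemma~\ref{lemma:transfer}.
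\end{proof}

Together, the two lemmas extend the projection-cost preserving sketches of \cite{CEMMP15} to all weighted subsets at once. Below we read $0/0$ as $0$, and $a/0$ as $\infty$ for $a > 0$.

\begin{theorem} \label{thm:additive}
Let $V_{0}$ be a subspace of dimension at most $k$, let $\Delta \geq 0$, and let $0 < \eps \leq 1/2$. Suppose $N \geq 1$ and $N \geq \sum_{i} \min\{1, d(x_{i}, V_{0})^{2}/\Delta\}$. Let $L = \log(e + N/k)$ and $t \geq CkL/\eps^{2}$, for a large absolute constant $C$. With probability at least $1 - e^{-5kL}$, for every diagonal $D$ with entries in $[0,1]$ and every projection $P$ of rank at most $k$, the matrix $Y = XD(I-P)$ satisfies
\[
\abs{\fro{GY}^{2} - \fro{Y}^{2}} \leq \eps \max\{\fro{Y}^{2}, \Delta\}.
\]
\end{theorem}
\begin{proof}
If $\Delta > 0$, rescale $X$ so that $\Delta = 1$. When $\fro{Y} > 1$ we may divide $D$ by $\fro{Y}$, so it suffices to treat admissible $Y$. The row spaces of $Y_{\mathrm{hi}}$ and $Y_{\mathrm{lo}}$ are orthogonal, so their squared norms add, both before and after applying $G$. Lemmas~\ref{lemma:hi} and~\ref{lemma:lo} give the claim, with failure probability at most $7e^{-10kL} \leq e^{-5kL}$. If $\Delta = 0$, the same $N$ is valid for every positive $\Delta$, and we take the decreasing limit of these events as $\Delta \to 0$.
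\end{proof}

\subsection{Multiplicative approximation}
The additive term disappears when $\Delta = \OPT$, because no fit to $n - z$ points has smaller error.

\begin{theorem} \label{thm:multi}
For any $x_{1}, \dotsc, x_{n} \in \R^{d}$, let $\kappa = z$. If \eqref{eq:delta} holds, we may instead take $\kappa = \min\{z, 1/\delta\}$. Let $0 < \eps \leq 1/2$ and $t \geq C\eps^{-2} k \log(2 + \kappa/k)$, for a large absolute constant $C$. With probability at least $0.99$, the following hold for every $S$ of size $n - z$.
\begin{enumerate}
\item[(a)] $(1-\eps) \cost(X, S) \leq \cost(GX, S) \leq (1+\eps) \cost(X, S)$.
\item[(b)] Given $X$, $GX$, $S$ and any $k$-dimensional subspace $V' \subseteq \R^{t}$, we can find in $O(nk(d+t))$ arithmetic operations a subspace $V \subseteq \R^{d}$ of dimension at most $k$ with
\[
\sum_{i \in S} d(x_{i}, V)^{2} \leq \frac{1}{1-\eps} \sum_{i \in S} d(Gx_{i}, V')^{2}.
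\]
\end{enumerate}
In particular, a $c$-approximation for the projected instance gives a $c(1+\eps)/(1-\eps)$-approximation for the original one, with the same $z$ outliers.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:additive} with $V_{0} = V^{*}$ and $\Delta = \OPT$. In the sum that $N$ must bound, the inliers contribute at most $1$ in total and each outlier contributes at most $1$. Under \eqref{eq:delta}, the sum is also at most $1/\delta$. So we may take $N = \kappa + 1$.

Let $D$ be the indicator matrix of $S$. For every $P$ of rank at most $k$ we have $\fro{XD(I-P)}^{2} \geq \cost(X, S) \geq \Delta$, so $G$ preserves this quantity within $1 \pm \eps$. Minimizing over $P$ gives (a).

For (b), let the columns of $Q$ be an orthonormal basis of $V'$. Let $P$ project onto the row space of $Q^{T}GXD$, and let $V$ be the column span of $XDP$. Then
\[
\sum_{i \in S} d(x_{i}, V)^{2} \leq \fro{XD(I-P)}^{2} \leq \frac{\fro{GXD(I-P)}^{2}}{1-\eps} \leq \frac{\fro{GXD - QQ^{T}GXD}^{2}}{1-\eps}.
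\]
The $k$ columns of $XD(Q^{T}GXD)^{T}$ span $V$, which gives the running time.
\end{proof}

\subsection{A matching lower bound}
On Gaussian data, any linear map with $t$ rows reveals only $t$ samples from a normal distribution in $\R^{n}$. Estimating $\OPT$ then amounts to detecting a sparse principal component. We use the second moment argument of Berthet and Rigollet \cite{BR13}, with random signs as in Cai, Ma and Wu \cite{CMW15}.

\begin{theorem} \label{thm:lower}
Let $k \geq 1$, $z \geq 0$, $n \geq z + k + 1$ and $0 < \eps \leq 1/8$, and let $d$ be sufficiently large. Let $A$ be a random $t \times d$ matrix independent of the input. Suppose that $\OPT$ can be estimated within $1 \pm \eps$ from $(A, AX)$, with probability at least $2/3$, for every input with $z$ outliers that satisfies \eqref{eq:delta} with $\delta = 1/(3z+1)$. Then $t = \Omega(\eps^{-2} k \log(2 + z/k))$.

For a given $0 < \delta \leq 1$, taking $z = \lfloor (1/\delta - 1)/3 \rfloor$ therefore gives $t = \Omega(\eps^{-2} k \log(2 + 1/(k\delta)))$.
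\end{theorem}
\begin{proof}
Let $m = k+1$ and $\theta = 4\eps$. Copies of the origin change neither $\OPT$ nor \eqref{eq:delta}, so assume $n = z + m$. Let $w \in \R^{n}$ have a uniformly random support of size $m$, with independent entries $\pm 1/\sqrt{m}$ there. Draw the rows of $X$ independently from $N(0, \Sigma/d)$, where either $\Sigma = I$ or $\Sigma = I - \theta ww^{T}$.

Here $\OPT$ is the least eigenvalue of any $m \times m$ principal submatrix of $X^{T}X$. As $d \to \infty$, it tends in probability to $1$ in the first case and to $1 - \theta \geq 1/2$ in the second. Each outlier has squared length at most $1 + o(1)$, so \eqref{eq:delta} holds with probability $1 - o(1)$. The estimator thus distinguishes the two cases with advantage at least $1/3 - o(1)$.

Given $A$, the matrix $AX$ is distributed as a fixed function of $t$ independent samples from $N(0, \Sigma)$. Let $w'$ be an independent copy of $w$, and put $U = m\inner{w}{w'}$. A Gaussian integral shows that the $\chi^{2}$-divergence between the two laws of these samples satisfies
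\[
1 + \chi^{2} = \Ex \left(1 - \theta^{2} \inner{w}{w'}^{2}\right)^{-t/2} \leq \Ex \exp(t\theta^{2} U^{2}/m^{2}).
\]
Let $\Lambda = \log(en/m)$. The variable $U$ is a sum of a hypergeometric number of random signs. By Hoeffding's comparison with the binomial distribution \cite[Theorem 4]{Hoe63},
\[
\Ex e^{yU} \leq \left(1 + e^{1-\Lambda}(\cosh y - 1)\right)^{m} \leq \exp(2my^{2}/\Lambda) \qquad \text{for all real } y.
\]
For $\abs{y} \geq \Lambda/2$, the last step follows from $\cosh y \leq e^{\abs{y}}$. For $\abs{y} < \Lambda/2$, it follows from $\cosh y - 1 \leq y^{2} e^{\Lambda/2}/2$ and $\Lambda e^{1 - \Lambda/2} \leq 2$.

Writing $e^{aU^{2}} = \Ex_{g} e^{g\sqrt{2a}\,U}$ for a standard Gaussian $g$, we find that $t\theta^{2} \leq m\Lambda/16$ implies $1 + \chi^{2} \leq \Ex e^{g^{2}/4} = \sqrt{2}$. The total variation distance would then be at most $\frac{1}{2}\sqrt{\chi^{2}} < 0.33$, a contradiction. Hence $t > m\Lambda/(256\eps^{2})$.
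\end{proof}

\section{$\ell_{p}$ and M-estimator subspace approximation with outliers}
For other losses we control individual distances. The next theorem lifts every subspace so that nearly all distances are nearly preserved from above. Its first step is a minimax argument that plays the role of Kirszbraun's theorem in \cite{MMR19}. Its second step is a leave-one-out stability argument in the style of Bousquet and Elisseeff \cite{BE02}.

\begin{theorem} \label{thm:lift}
Let $\mu$ be a probability distribution on $[n]$, let $V_{0}$ have dimension at most $k$, and let $0 < \eps, \eta \leq 1/2$. Let $t \geq C\eps^{-2} k \log(1/(\eps\eta))$, for a large absolute constant $C$. With probability at least $0.99$, for every $k$-dimensional $V' \subseteq \R^{t}$ there is a $k$-dimensional $V \subseteq \R^{d}$ such that
\[
d(x_{i}, V) \leq (1+\eps)\, d(Gx_{i}, V')
\]
for all $i$ with $x_{i} \in V_{0}$, and for all other $i$ outside a set of $\mu$-measure at most $\eta$.
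\end{theorem}
\begin{proof}
It suffices to obtain $3\eps$ and $6\eta$ in place of $\eps$ and $\eta$. Let $O = \{i : x_{i} \in V_{0}\}$, and let $A$ be a list of $s = \lceil 36k/(\eps^{4}\eta^{2}) \rceil$ independent samples from $\mu$. Call $A$ \emph{good} if the conclusion of Theorem~\ref{thm:additive} holds with $\Delta = 0$ for the points indexed by $A \cup O$. We may take $N = s$, so this fails with probability at most $(k/s)^{5} \leq \eta/100$. Thus, with probability $0.99$ over $G$, the list is good with probability at least $1 - \eta$. Fix such a $G$.

Fix $V'$, with orthonormal basis $Q$, and a number $\tau > 0$. Divide each $x_{i}$ by $d(Gx_{i}, V') + \tau$. This does not affect which lists are good. Put $a_{i} = Q^{T}Gx_{i} \in \R^{k}$, so that $\norm{Gx_{i} - Qa_{i}} \leq 1$. We will find a $d \times k$ matrix $B$ with $\norm{x_{i} - Ba_{i}} \leq 1 + 3\eps$ for the required indices, and let $V$ contain its columns. The theorem then follows by letting $\tau \to 0$, since the Grassmannian is compact and there are finitely many exceptional sets.

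\emph{Step 1: fitting a good list.} Let $R = 1+\eps$, and let $w$ be any probability distribution on $A \cup O$. Take $D = \mathrm{diag}(\sqrt{w_{i}})$, and let $P$ project onto the row space of the matrix with columns $\sqrt{w_{i}}\, a_{i}$. If $A$ is good, then
\[
\min_{B} \sum_{i} w_{i} \norm{x_{i} - Ba_{i}}^{2} = \fro{XD(I-P)}^{2} \leq \frac{\fro{GXD(I-P)}^{2}}{1-\eps} \leq \frac{\sum_{i} w_{i} \norm{Gx_{i} - Qa_{i}}^{2}}{1-\eps} \leq R^{2}.
\]
By the minimax theorem, one matrix $B$ has $\norm{x_{i} - Ba_{i}} \leq R$ for all $i \in A \cup O$. Here and below, minima are attained because only the restriction of $B$ to the span of the relevant $a_{i}$ matters.

\emph{Step 2: passing to $\mu$.} Let $\mathcal{B}$ be the convex set of $B$ with $\norm{x_{i} - Ba_{i}} \leq R$ for all $i \in O$. It is nonempty by Step 1. Put $b = 1/(\eps^{2}\eta)$ and
\[
\phi(y) = \norm{y}^{2} + b \max\{0, \norm{y} - R\}^{2}.
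\]
For each multiset $A$, fix a minimizer $B_{A}$ of $\sum_{j \in A} \phi(x_{j} - Ba_{j})$ over $\mathcal{B}$.

Suppose $A$ is good. By Step 1 the minimum is at most $4s$, so at most $4\eta s$ entries $i$ of $A$ have $\norm{x_{i} - B_{A}a_{i}} > R + \eps$. The leverage scores $h_{i} = a_{i}^{T} (\sum_{j \in A} a_{j}a_{j}^{T})^{+} a_{i}$ sum to at most $k$. So at most $\eta s$ entries have $h_{i} > \eps^{2}/(36b)$.

Take any other entry $i$. Let $A - i$ be the list without it, and let $H = B_{A-i} - B_{A}$. Write $F$ for the objective of $A - i$. Then
\[
\sum_{j \in A - i} \norm{Ha_{j}}^{2} \leq F(B_{A}) - F(B_{A-i}) \leq \phi(x_{i} - B_{A-i}a_{i}) \leq 2b\,(2 + \norm{Ha_{i}})^{2}.
\]
The first inequality uses the optimality of $B_{A-i}$ and the convexity of $\phi(y) - \norm{y}^{2}$. The second uses the optimality of $B_{A}$. We also have $\norm{Ha_{i}}^{2} \leq h_{i} \sum_{j \in A} \norm{Ha_{j}}^{2}$ and $h_{i} \leq 1/2$. Therefore
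\[
\norm{Ha_{i}}^{2} \leq 2h_{i} \sum_{j \in A - i} \norm{Ha_{j}}^{2} \leq \frac{\eps^{2}}{9} (2 + \norm{Ha_{i}})^{2}.
\]
This gives $\norm{Ha_{i}} \leq \eps$, and so $\norm{x_{i} - B_{A-i}a_{i}} \leq 1 + 3\eps$.

The entries of $A$ are exchangeable. Hence the matrix fitted to the first $s-1$ samples violates this bound on the last sample with probability at most $5\eta + \eta$. Some choice of the first $s-1$ samples gives the required $B$.
\end{proof}

Now fix $p \geq 1$. Let $M : \R_{\geq 0} \to \R_{\geq 0}$ be nondecreasing, with $M(cx) \leq c^{p} M(x)$ for all $c \geq 1$. Examples are $x^{p}$, the Huber loss, and Tukey's biweight loss (constant beyond its threshold). For the rest of this section, $\OPT$, $V^{*}$, $I^{*}$ and \eqref{eq:delta} refer to the loss $M(d(x_{i}, V))$, and $C_{p}$ is a large constant depending only on $p$.

\begin{theorem} \label{thm:m-est}
Suppose \eqref{eq:delta} holds, $0 < \eps \leq 1/2$, and $t \geq C_{p}\, \eps^{-2} k \log(1/(\eps\delta))$. With probability at least $0.9$, the projected instance has optimum at most $(1+\eps)\OPT$, and for every $k$-dimensional $V' \subseteq \R^{t}$ there is a $k$-dimensional $V \subseteq \R^{d}$ with
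\[
\sum_{i \in S} M(d(x_{i}, V)) \leq (1+\eps) \sum_{i \in S} M(d(Gx_{i}, V')) + \eps\, \OPT \qquad \text{for all } S \subseteq [n].
\]
Without \eqref{eq:delta}, the same holds for $0 < \gamma \leq 1$ and $t \geq C_{p}\, \eps^{-2} k \log(1/(\eps\gamma))$, after omitting from the left sum at most $\gamma z$ points that depend on $V'$.
\end{theorem}
\begin{proof}
Let $v_{i}$ be the projection of $x_{i}$ onto $V^{*}$. Put $r_{i} = \norm{x_{i} - v_{i}}$ and $\xi_{i} = \norm{G(x_{i} - v_{i})}/r_{i}$, with $\xi_{i} = 1$ if $r_{i} = 0$. Then $M(d(Gx_{i}, GV^{*})) \leq \max\{1, \xi_{i}\}^{p} M(r_{i})$ and $\Ex[\max\{1, \xi_{i}\}^{p} - 1] = O_{p}(t^{-1/2})$. Markov's inequality, applied to the sum over $I^{*}$, gives the first claim with probability $0.99$.

Let $T = \sum_{i} M(r_{i}) \leq \OPT/\delta$. Apply Theorem~\ref{thm:lift} to the $2n$ points $x_{i}$ and $v_{i}$, with $V_{0} = V^{*}$ and mass $M(r_{i})/T$ on $x_{i}$. (Whenever a normalizing sum is zero, place that mass arbitrarily.) The points $v_{i}$ are never exceptional. So even an exceptional $x_{i}$ satisfies
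\[
d(x_{i}, V) \leq r_{i} + (1+\eps)\, d(Gv_{i}, V') \leq (1+\eps)\, d(Gx_{i}, V') + (1 + 2\xi_{i}) r_{i}.
\]
Since $a + a' \leq \max\{(1+\eps)a, 2a'/\eps\}$ for $a, a' \geq 0$, this gives
\[
M(d(x_{i}, V)) \leq (1+\eps)^{2p} M(d(Gx_{i}, V')) + (2/\eps)^{p} (1 + 2\xi_{i})^{p} M(r_{i}).
\]
Points that are not exceptional satisfy this without the last term. With probability $0.99$ we have $\sum_{i} (1 + 2\xi_{i})^{2p} M(r_{i}) = O_{p}(T)$. By Cauchy--Schwarz, the last term then sums to $O_{p}(\eps^{-p} \sqrt{\eta}\, T)$ over any set of measure at most $\eta$. Choose $\sqrt{\eta}$ to be a small multiple of $\eps^{p+1}\delta$, and rescale $\eps$.

Without \eqref{eq:delta}, put mass $M(r_{i})/(2\,\OPT)$ on each $i \in I^{*}$ and mass $1/(2z)$ on each outlier. Require also that $\eta \leq \gamma/2$. At most $\gamma z$ outliers are exceptional, and we omit them. The exceptional inliers are bounded as above, with sums over $I^{*}$ and $T = \OPT$.
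\end{proof}

Under \eqref{eq:delta}, a nearly optimal solution of the projected instance therefore identifies a nearly optimal set of exactly $z$ outliers. What remains is an instance without outliers.

\section{Affine subspace approximation with outliers}
We return to squared error and now allow affine subspaces. For this problem, \cite{DP20} aims at an additive guarantee. Since Theorem~\ref{thm:additive} covers every projection $P$, we get a multiplicative one.

\begin{theorem} \label{thm:affine}
Theorem~\ref{thm:multi} holds for $k$-dimensional affine subspaces, with $\cost$, $\OPT$ and \eqref{eq:delta} defined accordingly.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:additive} with $k+1$ in place of $k$, with $\Delta = \OPT$, and with $V_{0}$ the linear span of the optimal affine subspace. As before, we may take $N = \kappa + 1$.

Let $D$ be the indicator matrix of $S$. Consider the projections $P$ of rank at most $k+1$ whose range lies in $\R^{S}$ and contains the indicator vector of $S$. For each such $P$, the columns of $XDP$ indexed by $S$ lie in an affine subspace of dimension at most $k$. Conversely, given a $k$-dimensional affine subspace, let $P$ project onto the span of the indicator vector and the $k$ vectors that list the coordinates of the points of $S$ along that subspace. Then $\fro{XD(I-P)}^{2}$ is at most its error on $S$.

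So the affine cost of $S$ is the minimum of $\fro{XD(I-P)}^{2}$ over this family, and likewise for $GX$. Every such value for $X$ is at least $\Delta$, and is therefore preserved within $1 \pm \eps$. This gives (a). For (b), build $P$ from $V'$ and the projected points, and return the affine span of the columns of $XDP$ indexed by $S$.
\end{proof}

\end{document}
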